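# All-or-Nothing Adversarial Training: An Exact Frequency Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training (AT) has been observed to fit high-frequency labels more slowly than standard training, and phase shifting has been proposed as a remedy. The known frequency principle for AT has the same form with and without an attack, so it does not explain this gap. We determine the effect of an $\ell_2$ attack exactly, for Gaussian inputs whose labels depend on one unknown direction and for networks with a trainable orthonormal first layer.

The initial first layer acts on the labels as a Gaussian low-pass filter. Let $\epsilon_*$ be half the $\infty$-Wasserstein distance between the two filtered classes. If the attack radius $\epsilon$ is below $\epsilon_*$, joint gradient flow with a polynomial head finds the hidden direction and comes arbitrarily close to the optimal robust loss. If it is above $\epsilon_*$, AT from a zero readout learns nothing, whatever the depth or size of the head.

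For labels of frequency $k$, input dimension $d$ and first-layer width $m$, this gives a sharp cutoff at $k\sim\sqrt{2\log(1/\epsilon)/(1-m/d)}$. Above it, failure persists for readouts of standard size. In contrast, robust classifiers exist up to $k\asymp1/\epsilon$, and standard training has no cutoff. Phase-shifted heads attain the threshold $\epsilon_*$ and cannot exceed it.

## 1 Introduction

Small perturbations of the input can change the predictions of a neural network. The main defense is adversarial training, which minimizes the loss on worst-case perturbations (Madry et al., 2018). It is harder to optimize than the clean loss. It converges slowly, and it sometimes collapses to a constant classifier on data that standard training handles well (Madry et al., 2018; Liu et al., 2020).

Kim et al. (2023) studied this difficulty in terms of the frequency of the input-output map. They split the labels with a Gaussian filter and found that AT lags on the high-frequency part. They then adapted the phase-shift networks of Cai et al. (2020) to AT, obtaining a method called PhaseAT. Their theoretical support is a frequency principle (F-principle) that bounds the high-frequency part of the gradient at a fixed parameter. That bound does not describe a training trajectory, and its decay rate is the same when the attack is absent. It leaves open which frequencies AT can learn, and what phase shifting changes.

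In this work we answer both questions for Gaussian single-index data. The answer is all-or-nothing. If the adversary can make the *low-pass filtered* classes indistinguishable, AT learns nothing, even when the true classes are almost perfectly robustly separable. Otherwise AT with a rich enough head sharpens its own filter and goes on to the optimal robust classifier. Our contributions are the following.

- We prove global convergence of end-to-end AT, with feature learning, for every balanced link function and every radius below an explicit threshold (Theorem 3.1).
- We prove that no head succeeds above the same threshold. The argument allows the hidden layers of the head to change arbitrarily (Theorem 3.2).
- We derive the sharp cutoff frequency of AT (Theorem 3.3).
- We prove that phase-shifted heads attain the threshold. For periodic labels, one head attains it up to a constant factor (Theorem 4.1).

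## 2 Background of Adversarial Training

**Data.** Let $x\sim N(0,I_d)$ and $y\in\{\pm1\}$, with
$$\mathbb E[y\mid x]=g(u\cdot x)$$
for an unknown unit vector $u$. The link $g:\mathbb R\to[-1,1]$ is any measurable function that is not almost everywhere zero and satisfies $\mathbb Ey=0$. With $\ell(s)=\log(1+e^{-s})$ and the Euclidean norm $|\cdot|$, the robust loss is
$$L_\epsilon(f)=\mathbb E\max_{|\delta|\le\epsilon}\ell\big(yf(x+\delta)\big).$$
Let $L_\epsilon^*$ be its infimum over all continuous $f:\mathbb R^d\to\mathbb R$. The zero classifier has loss $\log2$.

**Networks.** We consider
$$f(x)=h(V^\top x),\qquad h(z)=a\cdot\phi_w(z).$$
The first layer $V\in\mathbb R^{d\times m}$, with $m<d$, has orthonormal columns. We call $h$ the *head* and $a$ the *readout*. The feature map $\phi_w$ may itself be a deep network.

**Training.** At time $t$ the adversary chooses a maximizer $\delta_t(x,y)$. Ties may be broken arbitrarily, including at random. Put $\hat L=\mathbb E\,\ell(yf(x+\delta_t))$, with $\delta_t$ held fixed. AT is the flow
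$$\dot a=-\nabla_a\hat L-\lambda a,\qquad \dot w=-\nabla_w\hat L,\qquad \dot V=-\Pi_V\nabla_V\hat L.\tag{2.1}$$
Here $\lambda\ge0$ is the weight decay, and $\Pi_VZ=Z-\frac12V(V^\top Z+Z^\top V)$ is the orthogonal projection that preserves orthonormality. Standard training is the case $\epsilon=0$.

For smooth heads, (2.1) is the subgradient flow of
$$J=L_\epsilon+\tfrac\lambda2|a|^2.$$
Our results hold for every locally Lipschitz solution.

## 3 An Exact F-principle in Adversarial Training

We first identify the part of the labels that the network sees, and then show that this part decides the outcome of training. All proofs are in the Supplementary Materials.

### 3.1 The first layer as a low-pass filter

Define the *overlap* $\rho=|V^\top u|$ and put $\sigma=\sqrt{1-\rho^2}$. The same relation is understood between $\rho_t$ and $\sigma_t$, and between other decorated pairs. For a uniformly random $V_0$, $\rho_0^2$ concentrates at $m/d$.

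Let $G_\sigma(s)=\mathbb E\,g(s+\sigma N)$, where $N$ is standard normal. This filter multiplies frequency $k$ by $e^{-k^2\sigma^2/2}$. Write $V^\top u=\rho e$ with $|e|=1$. Then $z=V^\top x$ satisfies
$$\mathbb E[y\mid z]=G_\sigma(\rho\,e\cdot z).$$
Along $e$, the two classes therefore have densities $(1\pm G_\sigma(\rho s))\gamma(s)$, where $\gamma$ is the standard normal density. Let $Q_\pm$ be their quantile functions, and define
$$\epsilon_*(\rho)=\tfrac12\sup_{0<q<1}|Q_+(q)-Q_-(q)|.\tag{3.1}$$
This is half their $\infty$-Wasserstein distance. It is positive for every $\rho\in(0,1)$, because Gaussian filtering is injective. It may be infinite.

### 3.2 Convergence below the threshold

The *Hermite head of degree $n$* is $h=\sum_{|\alpha|\le n}a_\alpha H_\alpha$, where the $H_\alpha$ are the orthonormal Hermite polynomials on $\mathbb R^m$.

**Theorem 3.1.** *Let $\bar\rho\in(0,1)$, $0\le\epsilon<\epsilon_*(\bar\rho)$ and $\eta>0$. There are $n_0$ and $\lambda_0>0$, depending only on $g,\epsilon,\bar\rho,\eta$, with the following property. Run AT with a Hermite head of degree $n\ge n_0$ and with $0<\lambda\le\lambda_0$, from any initialization satisfying*
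$$(1-\rho_0^2)\exp\big(\mathbb E|\nabla h_0(z)|^2\big)\le1-\bar\rho^2.\tag{3.2}$$
*Then, for all $t\ge0$,*
$$1-\rho_t^2\le Ce^{-ct},\qquad L_\epsilon(f_t)\le L_\epsilon^*+\eta+Ce^{-ct}.$$
*The constants $C,c>0$ depend only on $g,\epsilon,\bar\rho,n,\lambda$ and the initial value of $J$.*

For a zero readout we may take $\bar\rho=\rho_0$. If $m/d$ is fixed, the network has size polynomial in $d$, and the training time does not depend on $d$. Both layers move at the same learning rate. Since $\epsilon_*>0$, the theorem always applies to standard training.

The proof rests on a balance law between the layers:
$$(1-\rho_t^2)\exp\big(\mathbb E|\nabla h_t|^2\big)\quad\text{is non-increasing.}\tag{3.3}$$
Thus the head can acquire high frequencies only as the first layer aligns with $u$. Weight decay turns (3.3) into exponential alignment.

### 3.3 Collapse above the threshold

We now allow arbitrary time-dependent features $\phi_t$, so the hidden layers may follow any update rule. We assume that each $\phi_t$ is $C^1$ with polynomially bounded gradient, and that
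$$\mathbb E\max_{|\zeta|\le\epsilon}|\phi_t(z+\zeta)|^2\le F^2.$$
This bound holds, for instance, if the last hidden layer is bounded or normalized. Any subset of the columns of $V$ may be frozen. The proof also covers ReLU heads, if $V$ follows the negative Riemannian gradient of $L_\epsilon$.

**Theorem 3.2.** *Let $\rho_0<1$.*

*(a) If $\epsilon\ge\epsilon_*(\rho_0)$ and $a_0=0$, then $f_t\equiv0$ for all $t$.*

*(b) Let $\rho_1\in(\rho_0,1)$, and put*
$$\Delta=\min\{1,\epsilon-\epsilon_*(\rho_1)\},\quad \nu=1-\|G_{\sigma_1}\|_\infty,\quad \kappa=\max\{\|G'_{\sigma_1}\|_\infty,\|G''_{\sigma_1}\|_\infty\}.$$
*Suppose that $\Delta,\nu>0$ and $a_0\ne0$. Let $T\in(0,\infty]$ be such that $\tau=\min\{T,1/\lambda\}$ is finite. There is an absolute constant $C$ such that, if*
$$C\,\frac{\kappa|a_0|^2}{\nu\Delta}\sqrt{\log\Big(3+\frac{F\tau}{|a_0|}\Big)}<\rho_1-\rho_0,\tag{3.4}$$
*then for all $t<T$,*
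$$\rho_t<\rho_1,\qquad L_\epsilon(f_t)\ge\log2,\qquad |a_t|\le e^{-\lambda t}|a_0|,$$
*and the clean accuracy is at most $\frac12+\frac12\|G_{\sigma_1}\|_\infty$.*

Here $\rho_1$ denotes a fixed level, not the overlap at time $1$.

Theorems 3.1 and 3.2(a) give an exact dichotomy for every link. Part (b) shows that the collapse is stable. Suppose $\|G_\sigma\|_\infty<1$ for all $\sigma>0$, as holds for periodic links and for uniformly noisy labels. Then $\epsilon_*$ is continuous (Lemma 7.2). Hence, for every $\epsilon>\epsilon_*(\rho_0)$ and $\lambda>0$, all sufficiently small readouts collapse permanently.

### 3.4 Quantifying the cutoff frequency

For high-frequency labels $\kappa$ is tiny, so (3.4) does not require a small readout.

**Theorem 3.3.** *Let $g(s)=\operatorname{sign}\sin(ks)$ with $k\ge1$. Then $L^*_\epsilon\le3k\epsilon$. If $k\rho\ge1$ and $k\sigma\ge2$, then*
$$\frac{e^{-k^2\sigma^2/2}}{2k\rho}\le\epsilon_*(\rho)\le\frac{8e^{-k^2\sigma^2/2}}{k\rho}.\tag{3.5}$$
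*Fix $\rho_0,\xi\in(0,1)$, and set*
$$k_*=\sqrt{\frac{2\log(1/\epsilon)}{1-\rho_0^2}}.$$
*For all sufficiently small $\epsilon>0$, the following hold.*

*(a) If $\max\{1/\rho_0,2/\sigma_0\}\le k\le(1-\xi)k_*$, then AT from a zero readout converges as in Theorem 3.1.*

*(b) Suppose $k\ge(1+\xi)k_*$, $|a_0|\le1$ and $F\min\{T,1/\lambda\}\le\exp(\epsilon^{-\xi})$. Then, for every head and all $t<T$, the robust loss is at least $\log2$ and the clean accuracy is at most $\frac12+\epsilon$.*

At $k=2k_*$, for example, the optimal robust loss tends to zero with $\epsilon$, while AT stays at chance level. Without weight decay this lasts for time at least $\exp(\epsilon^{-\xi})/F$. With weight decay of at least $F\exp(-\epsilon^{-\xi})$, it lasts forever.

The obstruction lies in the optimization, and a clean warm-up always removes it.

**Corollary 3.4.** *For every link, $\epsilon\ge0$, $\rho_0\in(0,1)$ and $\eta>0$, there are $n$, $\lambda$ and $T_0$ with the following property. With the Hermite head of degree $n$, standard training from a zero readout for time $T_0$, followed by AT, gives $\limsup_tL_\epsilon(f_t)\le L^*_\epsilon+\eta$.*

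## 4 Phase Shifts and the Threshold

### 4.1 The limit of phase shifting

The network used in PhaseAT has the form
$$\operatorname{Re}\sum_je^{i\omega_jp\cdot x}\,\mathcal H_j(\mathcal F(x)),$$
with a fixed unit vector $p$ and a shared backbone $\mathcal F$. Suppose that the $\mathcal H_j$ are affine and that $\mathcal F$ reads $x$ through an orthonormal layer $V$ orthogonal to $p$. The network is then a head on the first layer $(V,p)$, with one frozen column. Theorem 3.2 applies even if the frequencies are resampled during training. No rule for selecting frequencies can therefore beat $\epsilon_*(\rho_0)$.

The direction $p$ does change $\rho_0$. If $p$ makes an angle $\theta$ with $u$, and $V_0$ is uniformly random in $p^\perp$, then $\sigma_0^2$ concentrates at $(1-m/d)\sin^2\theta$. The cutoff $k_*$ is thus multiplied by $1/\sin\theta$.

For isotropic inputs, the first principal component used by Kim et al. (2023) carries no information about $u$. The average of $yx$ over $S$ clean samples does, whenever $\mu=\mathbb E[y\,u\cdot x]\ne0$. It estimates $\mu u$ with mean squared error at most $d/S$.

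### 4.2 Phase shifts with trainable frequencies

Conversely, phase shifts attain the threshold without any backbone. Take $m=1$ and
$$f(x)=\operatorname{Re}\sum_{j=1}^Ma_j\exp\big(i\omega_j\,p\cdot x+\omega_j^2/2\big),\qquad a_j\in\mathbb C.\tag{4.1}$$
We train the amplitudes, the frequencies and the unit vector $p$ by (2.1), starting from $a=0$ and with any $\lambda>0$. The factor $e^{\omega_j^2/2}$ makes Gaussian smoothing act on the head by rescaling its frequencies.

**Theorem 4.1.** *Let $\rho_0=|p_0\cdot u|\in(0,1)$. Along AT of (4.1), the quantity*
$$(1-\rho_t^2)\exp\Big(\sum_j\omega_j(t)^2\Big)$$
*is non-increasing. For every link and every $\epsilon<\epsilon_*(\rho_0)$, there is a finite set of initial frequencies for which $L_\epsilon(f_t)<\log2$ for all $t>0$ and $|p_t\cdot u|\to1$.*

*For $g(s)=\operatorname{sign}\sin(ks)$ with $k\rho_0\ge1$ and $k\sigma_0\ge2$, the single initial frequency $k\rho_0$ suffices whenever $\epsilon\le\epsilon_*(\rho_0)/16$.*

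So one phase-shifted head recovers the hidden direction at radii within a factor $16$ of the limit for all heads. Once $p$ is aligned, refitting the amplitudes on a large enough fixed set of frequencies is a convex problem. By Lemma 7.1, its optimal robust loss is arbitrarily close to $L_\epsilon^*$.

## 5 Related Work

### 5.1 Adversarial Training

Gao et al. (2019), Zhang et al. (2020) and Li and Telgarsky (2023) prove convergence of AT near initialization, where the features barely move. Allen-Zhu and Li (2021) analyze feature learning by AT after clean training, in a sparse coding model. Feng and Paudice (2026) treat linear models with large step sizes. Liu et al. (2020) prove that linear models become constant at large radii, where the constant is the global optimum, and they propose warm-up schedules. In Theorem 3.3(b), the constant classifier can be far from optimal.

The closest result is that of Mousavi-Hosseini et al. (2024). They show that optimal $\ell_2$-robust predictors for multi-index regression depend only on the hidden directions. They learn those directions by standard training and then fit the last layer robustly. They also observe experimentally that robust training of all layers can fail to find the directions. For single-index classification, Theorems 3.1 and 3.2 determine when joint robust training succeeds.

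The link between optimal robust risk and optimal transport is due to Bhagoji et al. (2019) and Pydi and Jog (2020), and parts (a) and (b) of Lemma 7.2 are a simple instance of it. What is new here is that the transport distance of the *filtered* classes decides the long-time dynamics. Our use of isoperimetry builds on the view of AT as a nonlocal perimeter penalty (Bungert et al., 2023).

### 5.2 F-principle in Standard Training

The F-principle was identified by Rahaman et al. (2019) and Xu et al. (2020), and quantified by Basri et al. (2019) and Luo et al. (2019). These works concern the speed at which each frequency is learned. Shamir (2018) shows that periodic targets give very weak gradient signals.

Joint learning of a direction and a link under the clean squared loss is studied by Bietti et al. (2022, 2023) and by Pillaud-Vivien and Schertzer (2025). We take the orthonormal first layer and the Hermite viewpoint from this literature. The robust loss has no diagonal Hermite expansion, and Lemma 7.3 replaces that tool. The law (3.3) is an analogue of layer balancing in homogeneous networks (Du et al., 2018), with Gaussian smoothing in place of rescaling.

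## 6 Conclusion

In the model studied here, the F-principle of adversarial training is a cutoff. The low-pass filtered labels decide whether AT reaches the optimal robust loss or learns nothing. Phase-shifted heads attain this threshold, and a better phase direction or a clean warm-up moves it.

The results concern population gradient flow, exact $\ell_2$ attacks, Gaussian single-index data and an orthonormal first layer. They do not cover the $\ell_\infty$ single-step training used in the experiments of Kim et al. (2023). That setting remains open, as do labels that depend on several directions.

## 7 Supplementary Materials

### 7.1 Preliminaries

Statements about time derivatives hold for almost every $t$.

**The loss as a function of the overlap.** Let $r=V^\top u=\rho e$. The map $V^\top$ sends the $\epsilon$-ball of $\mathbb R^d$ onto that of $\mathbb R^m$. Let $h^+_\epsilon(z)$ and $h^-_\epsilon(z)$ be the maximum and minimum of $h$ on the $\epsilon$-ball around $z$, and put
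$$\Phi_+=\ell(h^-_\epsilon),\qquad\Phi_-=\ell(-h^+_\epsilon),\qquad\Psi=\tfrac12(\Phi_+-\Phi_-).$$
Since $\mathbb EG_\sigma(r\cdot z)=\mathbb Ey=0$, the robust loss equals
$$L(h,r)=\mathbb E\,\Phi_y(z)=\tfrac12\mathbb E[\Phi_++\Phi_-]+\mathbb E\big[G_\sigma(r\cdot z)(\Psi-\mathbb E\Psi)\big].$$
This is smooth in $r$ for $|r|<1$. By the heat equation, the derivative of $G_\sigma(r\cdot z)$ with respect to $r$ in a unit direction $v$ is $(v\cdot z)G_\sigma'-(v\cdot r)G_\sigma''$. Further smoothing does not increase supremum norms. Hence, with $\kappa$ as in Theorem 3.2,
$$|\nabla_rL|\le\kappa\sup_{|v|=1}\mathbb E\big[(1+|v\cdot z|)\,|\Psi-\mathbb E\Psi|\big]\qquad(\rho\le\rho_1).\tag{7.1}$$

Define
$$K_\epsilon(h,r)=\mathbb E\max_{|\zeta|\le\epsilon}\big(-yh(z+\zeta)\big).$$
The inequalities $0\le\ell(s)-\log2+s/2\le s^2/8$ give
$$L(h,r)\ge\log2+\tfrac12K_\epsilon(h,r),\qquad L(sh,r)=\log2+\tfrac s2K_\epsilon(h,r)+O(s^2)\quad(s\downarrow0).\tag{7.2}$$
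For a univariate head $P$, acting on $e\cdot z$, we write $L(P,\rho)$ and $K_\epsilon(P,\rho)$.

**The flow.** We have $\hat L\le L_\epsilon$, with equality at the current parameter. For $\rho<1$ both are differentiable in $V$, so their projected gradients agree and $\dot V=-\Pi_V(u\,\nabla_rL^\top)$. It follows that
$$|\dot\rho|\le|\nabla_rL|,\qquad\frac d{dt}\sigma^2=2\sigma^2\,r\cdot\nabla_rL.\tag{7.3}$$
The first relation also holds with frozen columns, since freezing projects the velocity onto a smaller subspace.

For the heads in Theorems 3.1 and 4.1, $J$ is locally Lipschitz. The same touching argument, applied along the trajectory, gives
$$\dot J=-|\dot a|^2-|\dot w|^2-\|\dot V\|_F^2.\tag{7.4}$$

**Gaussian smoothing.** Let $N\sim N(0,I_m)$ be independent of everything else. For $s\in[0,1]$, put
$$z_s=sz+\sqrt{1-s^2}\,N,\qquad T_sh(z)=\mathbb E_Nh(z_s).$$
The vector $z_s$ is standard normal, and its covariance with $u\cdot x$ is $sr$. Therefore
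$$L(h,sr)=\mathbb E\,\Phi_y(z_s).\tag{7.5}$$
Let $\mathcal Nh=z\cdot\nabla h-\operatorname{tr}\nabla^2h$. We use the standard facts $T_sH_\alpha=s^{|\alpha|}H_\alpha$ and $\mathcal NH_\alpha=|\alpha|H_\alpha$. For a Hermite head we also have $\mathbb E|\nabla h|^2=\sum|\alpha|a_\alpha^2$.

**Lemma 7.1.** *For every bounded continuous $v:\mathbb R\to\mathbb R$, the quantity $\mathbb E\max_{|\zeta|\le\epsilon}|(v-P)(z+\zeta)|$ can be made arbitrarily small by a polynomial $P$. Moreover, $\inf_PL(P,1)=L^*_\epsilon$. Both statements also hold for trigonometric polynomials of unrestricted period.*

*Proof.* By dominated convergence we may assume that $v$ is smooth and compactly supported. For $D=v-P$,
$$\max_{|\zeta|\le\epsilon}|D(z+\zeta)|\le|D(z)|+\int_{-\epsilon}^\epsilon|D'(z+s)|\,ds,\qquad\mathbb E|D'(z+s)|\le e^{s^2/2}\|D'\|_{L^2(\gamma)}.$$
It thus suffices to approximate $v$ and $v'$ together in $L^2(\gamma)$. Partial Hermite sums do this. So do partial Fourier sums of a periodization of $v$ with a large period.

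Now let $f$ be continuous, and restrict the attack to the direction $u$. By Fubini's theorem there is $x_\perp\perp u$ such that $v(s)=f(su+x_\perp)$ has $L(v,1)\le L_\epsilon(f)$. Clipping $v$ to $[-B,B]$ adds at most $e^{-B}$ to the loss. The first part and the fact that $\ell$ is 1-Lipschitz complete the proof. ∎

**Lemma 7.2.** *Let $0\le\rho<1$.*

*(a) If $\epsilon\ge\epsilon_*(\rho)$, then $K_\epsilon(h,\rho e)\ge0$ for every head $h$.*

*(b) If $\epsilon<\epsilon_*(\rho)$, then $K_\epsilon(P,\rho)<0$ for some polynomial $P$, and also for some trigonometric polynomial $P$.*

*(c) The function $\epsilon_*$ is non-decreasing. It is finite and continuous on $(0,1)$ if $\|G_\sigma\|_\infty<1$ for all $\sigma>0$.*

*Proof.* (a) Couple the classes as $Q_\pm(q)e+z_\perp$, with $q$ uniform and a common Gaussian $z_\perp\perp e$. The adversary can move both points to their midpoint, where their contributions cancel.

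(b) Suppose $Q_+(q)-Q_-(q)>2\epsilon$ for some $q$. Let $v$ rise linearly from $0$ at $Q_-(q)+\epsilon$ to $1$ at $Q_+(q)-\epsilon$, and be constant on either side. The class densities are positive, so
$$\mathbb E[v(z+\epsilon)\mid y=-1]<1-q<\mathbb E[v(z-\epsilon)\mid y=1].$$
Thus $K_\epsilon(v,\rho)<0$. If the quantiles are in the opposite order, exchange their roles and use $-v$. Now apply Lemma 7.1.

(c) In one dimension the quantile coupling minimizes the maximal displacement. Applying $z\mapsto z_s$ to this coupling, with common noise, gives $\epsilon_*(s\rho)\le s\,\epsilon_*(\rho)$ for $0<s\le1$.

Under the additional hypothesis, on a compact range of $\rho$ both class densities lie between $c\gamma$ and $2\gamma$ for some $c>0$. The quantiles are jointly continuous in $(q,\rho)$. Let $\mathsf N$ be the normal distribution function. For $q<c$, both quantiles lie in $[\mathsf N^{-1}(q/2),\mathsf N^{-1}(q/c)]$, whose length tends to $0$ as $q\to0$. The same argument applies as $q\to1$. Hence the supremum in (3.1) is finite and continuous. ∎

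The next lemma is the source of both balance laws.

**Lemma 7.3.** *Let $h$ be smooth with polynomially bounded derivatives, and let no column of $V$ be frozen. Put $\tilde z=z+V^\top\delta_t$ and $D=\mathbb E\big[\ell''(yh(\tilde z))\,|\nabla h(\tilde z)|^2\big]$. Then*
$$\frac d{dt}\sigma^2\le2\sigma^2\Big(\mathbb E\big[y\,\ell'(yh(\tilde z))\,(\mathcal Nh)(\tilde z)\big]-D\Big).$$

*Proof.* At almost every time with $\sigma=0$, both sides vanish, so assume $\sigma>0$. Put $\psi_y=\ell(yh)$ and $\zeta=V^\top\delta_t$. The perturbation $\zeta$ remains admissible at the point $z_s$. Hence (7.5) gives
$$L(h,sr)\ge\mathbb E\,\psi_y(z_s+\zeta)\qquad(s\le1),$$
with equality at $s=1$. Comparing left derivatives at $s=1$, we obtain
$$r\cdot\nabla_rL\le\mathbb E\big[z\cdot\nabla\psi_y(\tilde z)-\operatorname{tr}\nabla^2\psi_y(\tilde z)\big].$$

On $[0,1]$, the function $s\mapsto\psi_y(z+s\zeta)$ is maximal at $s=1$, so $\zeta\cdot\nabla\psi_y(\tilde z)\ge0$. The right side above is therefore at most $\mathbb E(\mathcal N\psi_y)(\tilde z)$. Finally,
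$$\mathcal N\psi_y=y\ell'(yh)\,\mathcal Nh-\ell''(yh)|\nabla h|^2,$$
and (7.3) gives the claim. ∎

### 7.2 Proof of Theorem 3.1 and Corollary 3.4

**The best head at a given overlap.** Define
$$J^*(\rho)=\min_{\deg P\le n}\Big\{L(P,\rho)+\tfrac\lambda2\|P\|_{L^2(\gamma)}^2\Big\},$$
where $P$ is univariate. This function does not depend on $d$ or $m$. It has three properties.

1. *It is non-increasing.* Since $|s\zeta|\le\epsilon$, Jensen's inequality gives $\ell(yT_sP(z+\zeta))\le\mathbb E_N\Phi_y(z_s)$. By (7.5), $L(T_sP,\rho)\le L(P,s\rho)$. Also, $T_s$ increases neither the degree nor the norm.

2. *It satisfies $J^*(\rho)\le J^*(1)+C\sigma$.* Take the minimizer at overlap $1$. Its functions $\Phi_\pm$ have polynomially bounded local Lipschitz constants, and $|z_\rho-z|\le\sigma(|z|+|N|)$. Now use (7.5).

3. *For large $n$ and small $\lambda$, $J^*(1)\le L_\epsilon^*+\eta$.* This follows from Lemma 7.1.

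**The balance law.** Let $\mathcal E=\mathbb E|\nabla h|^2=\sum|\alpha|a_\alpha^2$. By (2.1),
$$\mathbb E\big[y\ell'(yh(\tilde z))(\mathcal Nh)(\tilde z)\big]=\sum_\alpha|\alpha|a_\alpha\,\partial_{a_\alpha}\hat L=-\tfrac12\dot{\mathcal E}-\lambda\mathcal E.$$
Lemma 7.3 and $D\ge0$ now give (3.3), and more precisely
$$\sigma_t^2\exp\Big(\mathcal E_t+2\lambda\int_0^t\mathcal E_s\,ds\Big)\le\sigma_0^2e^{\mathcal E_0}\le1-\bar\rho^2.\tag{7.6}$$
In particular, $\rho_t\ge\bar\rho$ at all times.

**Descent of the head.** For fixed $V$ and $\delta_t$, the function $\hat L+\frac\lambda2|a|^2$ is $\lambda$-strongly convex in $a$. It lies below $J$ and equals $J$ at $a_t$. Its minimum is therefore at least $J_t-|\dot a|^2/(2\lambda)$ and at most $J^*(\rho_t)$. By (7.4),
$$\dot J\le-2\lambda\big(J-J^*(\rho_t)\big).\tag{7.7}$$
With property 1, this gives
$$J_t\le J^*(\bar\rho)+J_0e^{-2\lambda t}.\tag{7.8}$$

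**Alignment.** We now use the hypothesis $\epsilon<\epsilon_*(\bar\rho)$. Take $n_0$ at least the degree of the polynomial in Lemma 7.2(b). By (7.2), a small multiple of that polynomial shows that
$$\Gamma=\log2-J^*(\bar\rho)>0.$$
By (7.8), there is a time $t_1$, depending only on $\lambda,\Gamma,J_0$, after which $J_t\le\log2-\Gamma/2$. On the other hand, since $\mathbb Ey=0$ and $\operatorname{Var}h\le\mathcal E$,
$$J\ge\log2-\tfrac12\mathbb E[yh]\ge\log2-\tfrac12\sqrt{\mathcal E}.$$
Thus $\mathcal E_t\ge\Gamma^2$ for $t\ge t_1$, and (7.6) yields
$$\sigma_t^2\le e^{-2\lambda\Gamma^2(t-t_1)}.$$
Insert this bound and property 2 into (7.7). Since $\Gamma^2<2$, integration gives $J_t\le J^*(1)+Ce^{-\lambda\Gamma^2t}$. Property 3 and $L_\epsilon\le J$ prove the theorem. ∎

**Warm-up.** Choose $n$ and $\lambda$ so that Theorem 3.1 applies at radius $0$, and so that $J^*(1)\le L_\epsilon^*+\eta/2$ at radius $\epsilon$. During standard training, $\sigma_t\to0$ and $\mathcal E_t\le n|a_t|^2\le2n\log2/\lambda$. After a long enough warm-up, (3.2) therefore holds with $\bar\rho$ as close to $1$ as we wish.

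The derivation of (7.8) did not use the threshold. So the subsequent AT satisfies $\limsup_tJ_t\le J^*(\bar\rho)$, and property 2 proves Corollary 3.4. ∎

### 7.3 Proof of Theorem 3.2

We use the Gaussian isoperimetric inequality of Borell (1975), proved independently by Sudakov and Tsirelson. If a Borel set has standard Gaussian measure $q$, then its $\beta$-neighborhood has measure at least $\mathsf N(\mathsf N^{-1}(q)+\beta)$.

**Lemma 7.4.** *Let $\beta>0$, let $v$ be continuous with $v$ and $v^+_\beta$ integrable, and let $z'$ be an independent copy of $z$. Then*
$$\min\{1,\beta\}\;\mathbb E|v^+_\beta(z)-v^+_\beta(z')|\le6\,\mathbb E[v^+_\beta-v].$$

*Proof.* For a level $s$, let $q_0=\Pr(v>s)$ and $q_1=\Pr(v_\beta^+>s)$. The second set contains the $\beta$-neighborhood of the first.

The derivative of $\log(\mathsf N/(1-\mathsf N))$ is at least $1/2$, because $1-\mathsf N(|t|)\le\frac12e^{-t^2/2}$. Isoperimetry therefore gives $q_0(1-q_1)\le e^{-\beta/2}q_1(1-q_0)$. Hence
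$$q_1-q_0\ge(1-e^{-\beta/2})\,q_1(1-q_0)\ge\tfrac13\min\{1,\beta\}\,q_1(1-q_1).$$
Integrate over $s$. The integral of $q_1-q_0$ is $\mathbb E[v_\beta^+-v]$, and that of $2q_1(1-q_1)$ is $\mathbb E|v^+_\beta(z)-v^+_\beta(z')|$. ∎

The function $\hat L$ is convex in $a$ and equals $\log2$ at $a=0$. Consequently
$$\frac d{dt}\frac{|a|^2}2\le-(L-\log2)-\lambda|a|^2.\tag{7.9}$$
Since $\ell$ is 1-Lipschitz, we also have $\|\Psi-\mathbb E\Psi\|_{L^2}\le\|\Psi\|_{L^2}\le F|a|$.

**Part (a).** Fix any $\rho_1\in(\rho_0,1)$. The corresponding $\kappa$ is finite because $g$ is bounded. For overlaps at most $\rho_1$, (7.1) gives $|\nabla_rL|\le2\kappa F|a|$. By Lemma 7.2(a) and (7.2), $L(h,\rho_0e)\ge\log2$. Thus
$$L(h,\rho e)\ge\log2-2\kappa F|a|\,|\rho-\rho_0|.$$
By (7.3) and (7.9), the quantity $Y=|a|^2+(\rho-\rho_0)^2$ satisfies $\dot Y\le4\kappa FY$ while $\rho\le\rho_1$. Since $Y_0=0$, Grönwall's inequality gives $Y\equiv0$.

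**Part (b).** We work before time $T$ and before $\rho$ first reaches $\rho_1$. Put $M=\mathbb E|\Psi-\mathbb E\Psi|$. We show that the time integral of $M$ is bounded, and that $M$ controls the motion of $V$.

Let $\epsilon'=\epsilon_*(\rho_1)$. Lemma 7.2 gives $K_{\epsilon'}(h,r)\ge0$. Given $z$, each label has probability at least $\nu/2$. Therefore
$$K_\epsilon\ge K_\epsilon-K_{\epsilon'}\ge\frac\nu2\,\mathbb E\big[(h^+_\epsilon-h^+_{\epsilon'})+(h^-_{\epsilon'}-h^-_\epsilon)\big].$$
Since $\ell$ is 1-Lipschitz,
$$M\le\tfrac12\sum_\pm\mathbb E|h_\epsilon^\pm(z)-h_\epsilon^\pm(z')|.$$
Apply Lemma 7.4 with $\beta=\epsilon-\epsilon'$ to $h^+_{\epsilon'}$ and to $-h^-_{\epsilon'}$. Together with (7.2), this gives
$$L-\log2\ge\frac{\nu\Delta}{12}M.$$
By (7.9),
$$|a_t|\le e^{-\lambda t}|a_0|,\qquad\int M\,dt\le\frac{6|a_0|^2}{\nu\Delta}.$$

Now split the expectation in (7.1) at $|v\cdot z|=R$, where $R\ge1$. Cauchy–Schwarz on the tail gives
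$$|\dot\rho|\le C\kappa R\big(M+F|a_t|e^{-R^2/4}\big).$$
Choose $R=2\sqrt{\log(3+F\tau/|a_0|)}$. Since $\int|a_t|\,dt\le\tau|a_0|$, the second term in parentheses has integral at most $|a_0|^2$. As $\nu\Delta\le1$, the total change of $\rho$ is at most the left side of (3.4). Hence $\rho$ does not reach $\rho_1$ before time $T$, and the bounds above hold throughout.

Finally, any classifier that depends only on $z$ has accuracy at most $\frac12+\frac12\mathbb E|G_\sigma(r\cdot z)|\le\frac12+\frac12\|G_{\sigma_1}\|_\infty$. ∎

### 7.4 Proof of Theorem 3.3

**The optimal loss.** Let $Z=(\pi/k)\mathbb Z$ and $v(s)=g(s)(\operatorname{dist}(s,Z)-\epsilon)_+$. The attacked margin of $v$ is always nonnegative, and it is positive when $\operatorname{dist}(s,Z)>2\epsilon$. Multiplying $v$ by a constant that tends to infinity gives
$$L^*_\epsilon\le\Pr\big(\operatorname{dist}(u\cdot x,Z)\le2\epsilon\big)\le4\epsilon\big(k/\pi+\gamma(0)\big)\le3k\epsilon.$$

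**The filtered labels.** Put $b=e^{-k^2\sigma^2/2}\le e^{-2}$ and $\omega=k\rho\ge1$. Then
$$G_\sigma(s)=\frac4\pi\sum_{j\ge1\text{ odd}}\frac{b^{j^2}}j\sin(jks).$$
The coefficients sum to at most $2b$. In particular,
$$\|G_\sigma\|_\infty\le2b\le\tfrac12,\qquad\|G_\sigma'\|_\infty,\ \|G_\sigma''\|_\infty\le Ck^2b.\tag{7.10}$$

**Lower bound in (3.5).** Each $\mathbb E[\sin(j\omega z)\sin(\omega z)]$ is nonnegative. Keeping only $j=1$ gives
$$\mathbb E[y\sin(\omega z)]\ge\tfrac2\pi b\,(1-e^{-2\omega^2})>b/2.$$
The attack changes $\sin(\omega z)$ by at most $\epsilon\omega$. Hence
$$K_\epsilon(\sin(\omega\,\cdot),\rho)<0\quad\text{whenever }\epsilon\le\frac b{2\omega}.\tag{7.11}$$
Lemma 7.2(a) now gives the lower bound.

**Upper bound in (3.5).** Let $S_\pm(s)$ be the masses that the two classes give to $(s,\infty)$. For every $s$,
$$\Big|\int_s^\infty\sin(j\omega t)\gamma(t)\,dt\Big|\le\frac{2\gamma(s)}{j\omega}.$$
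For $s\ge0$ this follows by integration by parts, and for $s<0$ by oddness of the integrand. Summing over $j$ gives $|S_+(s)-S_-(s)|\le8b\gamma(s)/\omega$.

Let $\beta=16b/\omega$, and let $s_0$ be an endpoint of $[s-\beta,s]$ at which $\gamma$ is smallest. Each class gives this interval mass at least
$$\beta\gamma(s_0)/2\ge|S_+(s_0)-S_-(s_0)|.$$
Whichever endpoint $s_0$ is, it follows that $S_\mp(s-\beta)\ge S_\pm(s)$. The quantiles therefore differ by at most $\beta$, and $\epsilon_*\le8b/\omega$.

**The cutoff.** In case (a), (3.5) gives
$$\epsilon_*(\rho_0)\ge\frac{\epsilon^{(1-\xi)^2}}{2k_*}>\epsilon$$
for small $\epsilon$, so Theorem 3.1 applies.

In case (b), define $\rho_1>\rho_0$ by $(1+\xi)^2\sigma_1^2=(1+2\xi)\sigma_0^2$. For small $\epsilon$, the function $k^2e^{-k^2\sigma_1^2/2}$ is decreasing on $k\ge(1+\xi)k_*$. On this range, (3.5) and (7.10) give
$$\|G_{\sigma_1}\|_\infty\le2\epsilon^{1+2\xi},\qquad\kappa\le Ck_*^2\epsilon^{1+2\xi},\qquad\nu\ge\tfrac12,\qquad\Delta\ge\tfrac\epsilon2.$$
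For $0<|a_0|\le1$,
$$|a_0|^2\sqrt{\log(3+F\tau/|a_0|)}\le\sqrt{\log(3+F\tau)}\le2\epsilon^{-\xi/2}.$$
The left side of (3.4) is thus $O(k_*^2\epsilon^{3\xi/2})$, which tends to zero, while the right side is fixed. Theorem 3.2(b) applies. The case $a_0=0$ follows from Theorem 3.2(a). ∎

### 7.5 Proof of Theorem 4.1

**The balance law.** The function $\chi_\omega(z)=e^{i\omega z+\omega^2/2}$ satisfies
$$\mathcal N\chi_\omega=(\omega^2+i\omega z)\chi_\omega=\omega\,\partial_\omega\chi_\omega.$$
The expectation in Lemma 7.3 therefore equals $\sum_j\omega_j\partial_{\omega_j}\hat L=-\sum_j\omega_j\dot\omega_j$. For $Z_t=\sigma_t^2\exp(\sum_j\omega_j^2)$, we obtain
$$\dot Z\le-2DZ.\tag{7.12}$$

**Leaving the zero classifier.** By Lemma 7.2(b), we can choose the initial frequencies so that some head $P$ in their span has $K_\epsilon(P,\rho_0)<0$. For the square wave, (3.5) and (7.11) show that the single frequency $k\rho_0$ suffices when $\epsilon\le\epsilon_*(\rho_0)/16$.

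For every attack, the derivative of $\hat L$ at $a=0$ in the direction of $P$ is at most $\frac12K_\epsilon(P,\rho_0)<0$. So the solution is not constant on any initial interval. By (7.4), $J_t<\log2$ for all $t>0$. In particular, there is $\Gamma>0$ with $J_t\le\log2-\Gamma$ for all $t\ge1$.

**Alignment.** Fix $\beta>0$, and let $I_\beta=\{t\ge1:\sigma_t^2\ge\beta\}$. On $I_\beta$, the frequencies are bounded by (7.12), and $|a|^2\le2\log2/\lambda$. Hence $h$, $h'$, $\Phi_\pm$ and $|\dot p|$ are bounded there by a constant $B$.

We claim that $D$ is bounded below by a positive constant on $I_\beta$. Choose $R$ with $B\Pr(|z|>R)\le\Gamma/2$. Since $\Phi_+(0)+\Phi_-(0)\ge2\log2$,
$$\log2-\Gamma\ge\mathbb E\,\Phi_y(z)\ge\log2-\sum_\pm\int_{-R}^R|\Phi_\pm'(s)|\,ds-\frac\Gamma2.$$
Thus $\sum_\pm\int_{-R}^R|\Phi'_\pm|\ge\Gamma/2$. Three facts turn this into a lower bound on $D$.

- Both class densities are continuous and positive on the compact set $\{|z|\le R,\ \sigma^2\ge\beta\}$, so they are bounded below there.
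- At a point where $\Phi_y$ is differentiable, the function $\ell(yh(\cdot+\zeta))$ touches it from below for every maximizer $\zeta$. Hence $|\Phi_y'(z)|\le|h'(\tilde z)|$ almost everywhere.
- The function $\ell''$ is bounded below on $[-B,B]$.

By Cauchy–Schwarz, these give $D\ge c>0$ on $I_\beta$.

Since $Z\ge\beta$ on $I_\beta$, (7.12) shows that $I_\beta$ has finite measure, for every $\beta>0$. The speed of $p$ is bounded on $I_{\beta/2}$, so each point of $I_\beta$ starts an interval of fixed length contained in $I_{\beta/2}$. Therefore $I_\beta$ is bounded. As $\beta$ was arbitrary, $\sigma_t\to0$, that is, $|p_t\cdot u|\to1$. ∎
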